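\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Tc}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\Wb}{\overline{\mathcal W}}
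\newcommand{\ee}{\mathrm e}
\newcommand{\hh}{\mathsf h}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\rt}{\operatorname{rt}}
\newcommand{\term}[1]{\textbf{\textit{#1}}}

\title{Deterministic state-space systems\\ as universal conditional generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic state-space system can have a unique causal response to a random input without that response being a function of the input. We determine what can be modelled in this way. First, tanh echo state networks with linear readouts and no injected noise approximate every bounded, causal, time-invariant \emph{conditional law} with fading memory, uniformly over input sequences. A single network has the stochastic echo state property for all inputs with suitable conditional densities, including every bounded signal observed with arbitrarily small absolutely continuous errors. Second, we characterize the dependences that can be generated exactly. For an ergodic input that is not determined by its past, a jointly stationary output is generated by a system with the stochastic echo state property if and only if it is causal and adds nothing to the past tail of the input. For iid inputs on a finite alphabet, the state map can be taken continuous on the unit interval. In particular, two continuous interval maps chosen by a fair coin can generate any stationary process with trivial past tail, and the output can be independent of all the coin flips.
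\end{abstract}

\noindent\textbf{Key words:} state-space system, echo state network, stochastic echo state property, universality, generative model, causal coupling.

\section{Introduction}

A generative model for a time series $Y$ with covariates $U$ has to reproduce the conditional law of $Y$ given $U$. That law is rarely a point mass, since the covariates rarely explain everything. The usual way to produce the unexplained part is to give the model a second input, consisting of noise. This paper shows that a deterministic recurrent model needs no such input.

Recall that a \term{state-space system} with state map $f$ and readout $h$ is a recursion
\begin{equation}\label{eq:sss}
x_t=f(x_{t-1},u_t),\qquad y_t=h(x_t),\qquad t\in\Z .
\end{equation}
It has the \term{echo state property} if each input sequence admits exactly one state sequence, in which case it defines a filter $u\mapsto y$. The central approximation theorem of reservoir computing says that \term{echo state networks}
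\begin{equation}\label{eq:esn}
x_t=\tanh(Ax_{t-1}+Cu_t+\zeta)\in[-1,1]^n,\qquad y_t=Rx_t,
\end{equation}
approximate all filters with fading memory in the sense of Boyd and Chua \cite{BC,GrO,GoO2}. The version for random inputs in \cite{GoO1} also concerns outputs that are functions of the input.

Ortega and Rossmannek \cite{OR1}, building on \cite{MO}, proposed to use \eqref{eq:sss} as a generative model. They replace uniqueness of state sequences by uniqueness of the causal joint law of states and inputs, the \term{stochastic echo state property}. They argue that this allows dependences that come from no functional relation, and they ask whether the standard reservoir families are universal generators. Their contraction theorem does cover systems for which no filter exists on the set of all input sequences. However, its proof shows that the iterates of the system converge in $L^p$ on the probability space of the input. The solution is therefore still a function of the input almost surely, and its conditional law is a point mass.

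Solutions with non-degenerate conditional laws do exist, and the framework of \cite{OR2} accommodates them. The classical example is Tsirelson's equation $X_t=X_{t-1}+U_t \bmod 1$ \cite{Yor}. For iid inputs with a density, its causal solution is unique in law, and $X_0$ is uniform and independent of the whole input. The question is whether this is a peculiarity of systems with symmetries or a general means of modelling. We give two answers.

Our first main result (Theorem~\ref{thm:univ}) is that the networks \eqref{eq:esn} are \emph{universal for conditional laws}. The randomness of the output comes from chaos inside the network. The randomness of the input only serves to single out one law for that chaos, and it is conditioned away in the conclusion. The result extends the universality theorems cited above from filters to probability kernels, which no system with a functional solution can approximate in general.

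Our second main result (Theorem~\ref{thm:real}) is a \emph{necessary and sufficient condition} for exact generation. Apart from causality, the only obstruction is information that survives from the infinitely remote past. Wiener \cite{Wie} conjectured that a stationary process is a one-sided function of iid noise exactly when its past tail is trivial. This is false \cite{Ros}. Corollary~\ref{cor:wiener} shows that his condition is the correct one for the stochastic echo state property, even with one state variable and one input bit per step.

Several earlier ideas enter. Sampling by means of neural chaos has been proposed and studied in \cite{CH,TT}. The conditional laws that we construct are random Sinai--Ruelle--Bowen measures, known for iid random diffeomorphisms from \cite{LY,BY}. We need dependent inputs, non-invertible maps and uniqueness among all causal solutions, so we give a direct proof. It uses Sinai's description of such measures as Gibbs states \cite{Sin} and Dobrushin's comparison method \cite{Dob}. Approximating a channel by a sliding-window function of its input and of independent noise is an idea of Neuhoff and Shields \cite{NS}. Our interval model is an analogue, for randomly driven systems, of the Jewett--Krieger theorem \cite{Jew,Kri}, from which we borrow the strategy of repairing a partition at successive scales.

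Section~\ref{sec:prelim} sets up the framework, and Section~\ref{sec:main} states and discusses the two theorems. They are proved in Sections~\ref{sec:pfuniv} and~\ref{sec:pfreal}, which can be read independently. Section~\ref{sec:concl} concludes, and the appendix proves some remarks.

\section{Preliminaries}\label{sec:prelim}

This section specifies the solutions that we consider, the conditional laws to be approximated, and the admissible inputs.

\subsection{Causal solutions}

The input, state and output spaces $\Uc,\Xc,\Yc$ are standard Borel, and $f$ and $h$ are Borel maps. Processes are indexed by $\Z$, and $U_{\le t}=(U_j)_{j\le t}$.

\begin{definition}\label{def:esp}
A process $X$ is \term{causal} with respect to $U$ if, for each $t$, the variables $X_{\le t}$ and $U$ are conditionally independent given $U_{\le t}$. A \term{causal solution} is a causal process, possibly on an extension of the probability space, such that $X_t=f(X_{t-1},U_t)$ a.s.\ for all $t$. It is \term{functional} if each $X_t$ is a.s.\ a function of $U_{\le t}$.

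The system has the \term{stochastic echo state property} for $U$ if a causal solution exists and the law of $(X,U)$ is the same for all causal solutions. It then \term{generates} $(U,Y)$ if this pair has the law of $(U,(h(X_t))_t)$.
\end{definition}

Causality is equivalent to $\Law(U_{t+1}\mid X_{\le t},U_{\le t})=\Law(U_{t+1}\mid U_{\le t})$ for all $t$. For independent inputs, it is the notion of \cite{OR1} with the identity as input-generating filter. We require uniqueness among all causal solutions, without stationarity or integrability constraints.

\begin{remark}\label{rem:inlaw}
As in \cite{OR2}, the state equation holds almost surely. In \cite{OR1}, a solution only has to satisfy $(X_t,U_t)_t\overset{d}{=}(f(X_{t-1},U_t),U_t)_t$. Uniqueness among the causal pairs in that larger class forces every causal solution to be functional (Lemma~\ref{lem:functional}). The almost sure formulation is therefore needed for what follows.
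\end{remark}

\subsection{Stochastic filters}

Let $\Uc\subseteq\R^m$ be compact. Sequence spaces carry the product topology, and spaces $P(\cdot)$ of probability measures carry the weak topology.

\begin{definition}
A \term{stochastic filter with fading memory} is a continuous map $K\colon\Uc^\Z\to P(\Yc^\Z)$, with $\Yc\subseteq\R^k$ compact, that commutes with time shifts and is causal: the law of $y_{\le t}$ under $K(u)$ depends only on $u_{\le t}$.

We call $K$ \term{noise-driven} if $K(u)$ is the law of $Y_t=H((u_{t-j},\xi_{t-j})_{j\ge0})$, $t\in\Z$, where $H$ is continuous and the $\xi_t$ are iid uniform on $[0,1]$.
\end{definition}

Classical fading memory filters are the case in which each $K(u)$ is a point mass. Noise-driven filters include the autoregressions $Y_t=g(Y_{t-1},u_t,\xi_t)$ on a compact set, with $g$ continuous and uniformly contracting in its first argument, and continuous noisy observations of them.

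Fix positive weights $(w_t)_{t\le0}$ with sum one. For laws $\mu,\nu$ of bounded sequences, let
\[
\W(\mu,\nu)=\inf\sum_{t\le0}w_t\,\E|Y_t-Y_t'|,\qquad
\Wb(\mu,\nu)=\inf\,\sup_{t\le0}\E|Y_t-Y_t'|,
\]
where the infima run over couplings $(Y,Y')$ of $\mu$ and $\nu$. The first is the weighted Wasserstein distance of order one used in \cite{OR1}. The second is larger and does not discount the past.

\subsection{Inputs}

\begin{definition}
Let $U$ be a process with values in a compact set $\Uc\subseteq\R^m$, and let $S_t$ be the first coordinate of $U_t$. We call $U$ \term{diffuse} if, for each $t$, the conditional law of $S_t$ given $(U_j)_{j\ne t}$ has a Lebesgue density $\rho_t$, and the laws of the random elements $\rho_t\in L^1(\R)$ form a tight family.
\end{definition}

\begin{example}
Tightness is automatic for stationary inputs. Thus iid inputs with a density are diffuse, and so are stationary Markov chains with a transition density.

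Next, let $V$ be any bounded process, possibly deterministic or non-stationary. Let $N$ be a bounded iid sequence with a density, independent of $V$ and as small as we like. Then $V+N$ is diffuse. Indeed, every $\rho_t$ lies in the closed convex hull of the translates of one density by a bounded set of shifts, and this hull is compact in $L^1(\R)$.
\end{example}

A stationary input on a general space is \term{unpredictable} if $U_1$ is not a.s.\ a function of $U_{\le0}$. We write $\Tc(U)=\bigcap_t\sigma(U_{\le t})$ for the \term{past tail} of a process and compare $\sigma$-algebras up to null sets.

\section{Universality and realization}\label{sec:main}

We first state the approximation theorem and then the characterization of exact generation.

\subsection{Universality for conditional laws}

\begin{theorem}[\textbf{Conditional universality theorem}]\label{thm:univ}
Let $\Uc\subseteq\R^m$ be compact, let $K$ be a stochastic filter with fading memory, and let $\varepsilon>0$. There are an echo state network \eqref{eq:esn} and a stochastic filter $\widehat K$ with fading memory with the following properties.
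\begin{enumerate}[\upshape(i)]
\item For every diffuse input $U$, the network has the stochastic echo state property, and the conditional law of its output given the entire sequence $U$ is $\widehat K(U)$.
\item $\W(K(u),\widehat K(u))<\varepsilon$ for all $u\in\Uc^\Z$.
\end{enumerate}
If $K$ is noise-driven, then \textup{(ii)} can be achieved with $\Wb$ in place of $\W$.
\end{theorem}

Neither the network nor $\widehat K$ depends on the law of the input. The model thus remains valid when the covariates change from one diffuse law to another. Since $\widehat K$ is continuous, the joint law of input and output also depends continuously on the input law, which is the stochastic fading memory property of \cite{OR1}.

\begin{remark}\label{rem:barrier}
Let $Y,Y'$ be independent samples from $K(u)$. For every sequence $y$, the triangle inequality gives
\[
\W(K(u),\delta_y)\ge\tfrac12\sum_{t\le0}w_t\,\E|Y_t-Y'_t| .
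\]
So no family of systems with functional solutions is universal in the sense of Theorem~\ref{thm:univ}. This excludes the systems covered by the contraction theorem of \cite{OR1}. By Lemma~\ref{lem:functional}, it also excludes state-affine systems on compact convex state spaces. The same lemma shows that (i) cannot be required of deterministic inputs.
\end{remark}

\begin{remark}
For constant $K$, the theorem says that every bounded stationary process is a $\W$-limit of outputs of echo state networks with iid inputs. Truncation extends this to processes with a finite first moment. This answers the question in the conclusion of \cite{OR1} for these networks and this distance. That special case is much easier than the theorem, since it ignores the dependence on the input.
\end{remark}

\begin{remark}
To sample from $\widehat K(u)$ for given covariates $u$, one runs the network on $u$ from a random initial state in the distant past. Proposition~\ref{prop:cyl} shows that a single uniformly distributed angle is enough to specify that state.
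\end{remark}

\subsection{Exact realization}

\begin{theorem}[\textbf{Realization theorem}]\label{thm:real}
Let $(U,Y)$ be jointly stationary, with $U$ ergodic and unpredictable. The following are equivalent.
\begin{enumerate}[\upshape(i)]
\item $(U,Y)$ is generated by a state-space system with the stochastic echo state property for $U$.
\item $Y$ is causal with respect to $U$, and $\Tc(U,Y)=\Tc(U)$.
\end{enumerate}
If $U$ is iid on a finite alphabet, they are also equivalent to the following.
\begin{enumerate}[\upshape(i)]\setcounter{enumi}{2}
\item Statement \textup{(i)} holds with $\Xc=[0,1]$, a continuous state map and a Borel readout. Moreover, the law of the state $n$ steps after a start at $x$ converges weakly to the stationary law, uniformly in $x\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:wiener}
A stationary process $Y$ has a trivial past tail if and only if it is, in law, the output of a system on $[0,1]$ with a continuous state map and the stochastic echo state property for fair coin flips. The system can then be chosen so that its output is independent of its input.
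\end{corollary}

\begin{proof}
Necessity of the tail condition follows from (i)$\Rightarrow$(ii). Conversely, take coin flips $U$ independent of $Y$. Conditional expectations of products $\varphi(U)\psi(Y)$ given $(U,Y)_{\le t}$ factorize, and hence converge to constants as $t\to-\infty$. So $\Tc(U,Y)$ is trivial, and (iii) applies.
\end{proof}

\begin{example}
There is no entropy constraint in the corollary: $Y$ may be Gaussian white noise. It may also be Kalikow's $T,T^{-1}$ process \cite{Kal}, which has a trivial tail but is not a stationary function of any iid sequence. That process can be generated from coin flips, but never by a system with a functional solution. On the other hand, a random sign that is constant in time cannot be generated exactly from iid inputs, although Theorem~\ref{thm:univ} approximates it in $\W$.
\end{example}

\begin{remark}\label{rem:pred}
Unpredictability cannot be dropped. If $U$ is constant, then a non-constant iid process $Y$ satisfies (ii). It does not satisfy (i), by Lemma~\ref{lem:functional}.
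\end{remark}

\section{Proof of the conditional universality theorem}\label{sec:pfuniv}

The network has a chaotic part, whose state is almost iid conditionally on the input, followed by a feedforward part. We first analyse the chaotic part in an abstract setting that is stable under small perturbations. We then build it from neurons and finally attach the feedforward part.

\subsection{Driven expanding maps in an abstract framework}

Let $\T=\R/\Z$, with distance $\|\cdot\|$, and let $\Cc=\T\times[-1,1]$ and $I=[0,\frac12]$. Fix an integer $d\ge8$ and $C^2$ functions $a,b\colon\Cc\times I\to\R$ whose partial derivatives of orders $0$, $1$ and $2$ are bounded by $\eta$. For $s\in I^\Z$, consider
\begin{equation}\label{eq:cyl}
\theta_t=d\theta_{t-1}+s_t+a(\theta_{t-1},r_{t-1},s_t),\qquad r_t=b(\theta_{t-1},r_{t-1},s_t).
\end{equation}
An \term{arc} is a $C^2$ function $\gamma$ on a compact interval $J\subseteq\R$ with $|\gamma|,|\gamma'|,|\gamma''|\le1$. Let $\rho$ be a probability density that vanishes outside $J$. To start from $(\gamma,\rho)$ means to start from $(\theta\bmod1,\gamma(\theta))$ with $\theta\sim\rho$. The letter $c$ denotes absolute constants, which may change from line to line.

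\begin{proposition}\label{prop:cyl}
There is an absolute $\eta_0>0$ such that, for $\eta\le\eta_0$, there is a continuous, causal, shift-commuting map $M\colon I^\Z\to P(\Cc^\Z)$ with $M(s)$ carried by the solutions of \eqref{eq:cyl} and with the following properties.
\begin{enumerate}[\upshape(i)]
\item Let $\Psi\colon\Cc^\Z\to\R$ be continuous and depend on finitely many coordinates, and let $\mathcal R\subseteq L^1(\R)$ be compact. The expectation of $\Psi$ for the orbit started at time $-n$ from $(\gamma,\rho)$ tends to $\int\Psi\,dM(s)$ as $n\to\infty$, uniformly in $s$, $\gamma$ and $\rho\in\mathcal R$.
\item For every $s$, a sample from $M(s)$ can be coupled with iid uniform variables $\xi_t\in\T$ so that
\[
\E\big[\|\theta_t-\xi_t\|+|r_t|\big]\le1/d+c\eta\qquad\text{for all }t\le0.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: digits.} Consider the orbits that start on an arc at time $-n$, with $\theta_t$ lifted to $\R$ by \eqref{eq:cyl}. Along the images of the arc, let $v_t$ be the derivative of $r_t$ with respect to $\theta_t$, and let $D_t$ be the derivative of $\theta_t$ with respect to $\theta_{t-1}$. Then
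\begin{equation}\label{eq:slope}
D_t=d+a_\theta+a_rv_{t-1},\qquad v_t=(b_\theta+b_rv_{t-1})/D_t .
\end{equation}
By induction, $|v_t|\le1$ and $|D_t-d|\le2\eta$. In particular, $\theta_0$ is an increasing function of $\theta_{-n}\in J$. Put $\psi_t=\log D_t$.

Let $\phi$ be the unperturbed orbit with the same end point: $\phi_0=\theta_0$ and $\phi_{t-1}=(\phi_t-s_t)/d$. The difference $q_t=\theta_t-\phi_t$ satisfies
\begin{equation}\label{eq:q}
q_0=0,\qquad q_t=\big(q_{t+1}-a(\theta_t,r_t,s_{t+1})\big)/d,
\end{equation}
so $|q_t|\le\eta$. We have $\phi_t=d^t\theta_0+\bar s_t$, where $\bar s_t$ depends only on $s$ and $t$.

For $0<N<n$, the level sets of $\lfloor d^{-N}\theta_0\rfloor$ divide $J$ into intervals. On each of them $\theta_{-N}$ varies by at most $1+2\eta$, so their lengths are at most $2\cdot7^{N-n}$. On all but at most two, $d^{-N}\theta_0$ runs through a full interval $[j,j+1)$. We call the closures of these full pieces \emph{$N$-cells}.

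Parametrize a cell by digits $\omega_i\in\{0,\dots,d-1\}$, $i>-N$, through $d^{-N}\theta_0=j+\sum_{i>-N}\omega_id^{-N-i}$. Then
\begin{equation}\label{eq:digits}
\phi_t\equiv\bar s_t+\sum_{i>t}\omega_id^{t-i}\pmod 1,\qquad -N\le t\le0 .
\end{equation}
By a change of variables, the uniform law on the cell corresponds to the law of $\omega$ whose density with respect to iid uniform digits is proportional to $\exp(-\sum_{-n<t\le0}\psi_t)$. We call it a \emph{cell measure}.

\emph{Step 2: the orbit depends locally on the digits.} Take two orbits for the same $s$, with digits $\omega\neq\omega'$ in case (A) and arbitrary digits $\omega,\omega'$ in case (B) below.
\begin{enumerate}[(A)]
\item They start in the same $N$-cell. Put $t_0=-n$ and $E=\{i>-N:\omega_i\ne\omega_i'\}$.
\item They start in any two $N$-cells, possibly with different arcs and starting times. Put $t_0=-N$ and $E=\{-N\}\cup\{i>-N:\omega_i\ne\omega_i'\}$.
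\end{enumerate}
We claim that, in both cases,
\begin{equation}\label{eq:local}
\begin{aligned}
\|\theta_t-\theta'_t\|+|r_t-r'_t|+|v_t-v'_t|&\le c\,2^{-\dist(t,E)}&&(t_0\le t\le0),\\
|\psi_t-\psi'_t|&\le c\eta\,2^{-\dist(t,E)}&&(t_0<t\le0).
\end{aligned}
\end{equation}
Let $\delta_t=\|\phi_t-\phi'_t\|$. If $i$ is the least element of $E$ greater than $t$, then $\delta_t\le d^{t+1-i}$, and $\delta_t=0$ if there is none. Hence $\delta_t\le2\cdot2^{-\dist(t,E)}$. In case (A) at $t=t_0$, this bound also holds for the real difference $|\phi_t-\phi'_t|$.

Let $\Delta_t=\max\{|q_t-q'_t|,|r_t-r'_t|,|v_t-v'_t|\}\le2$. Equations \eqref{eq:cyl}--\eqref{eq:q} give
\begin{align*}
|q_t-q'_t|&\le\tfrac18\Delta_{t+1}+c\eta(\delta_t+\Delta_t)&&(t<0),\\
|r_t-r'_t|,\ |v_t-v'_t|&\le c\eta(\delta_{t-1}+\Delta_{t-1})&&(t>t_0).
\end{align*}
At $t=t_0$, we have $\dist(t,E)=0$ in case (B). In case (A), the bounds on $\gamma'$ and $\gamma''$ show that $|r_t-r'_t|$ and $|v_t-v'_t|$ are at most $|\phi_t-\phi'_t|+|q_t-q'_t|$ at that time. Therefore $Q=\max_{t_0\le t\le0}2^{\dist(t,E)}\Delta_t$ satisfies $Q\le(\frac14+c\eta)Q+c$. For small $\eta$, this proves the first line of \eqref{eq:local}. The second follows from \eqref{eq:slope}.

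\emph{Step 3: comparison of cell measures.} Let $\mu$ be a cell measure, and let $\mu_i(\cdot\mid\omega)$ be the conditional law of digit $i$ given the others. Write $\omega^{i,l}$ for $\omega$ with digit $i$ set to $l$. Then
\begin{equation}\label{eq:spec}
\mu_i(l\mid\omega)\propto\exp\Big(-\sum_{-n<t\le0}\big[\psi_t(\omega^{i,l})-\psi_t(\omega^{i,0})\big]\Big).
\end{equation}
By case (A), the $t$-th bracket is at most $c\eta2^{-|t-i|}$ in absolute value. In total variation, this gives
\begin{equation}\label{eq:unif}
\TV\big(\mu_i(\cdot\mid\omega),\text{uniform}\big)\le c\eta .
\end{equation}

Let $\mu'$ be another $N$-cell measure. Given $\omega,\omega'$, let $E$ be the set in case (B) with $i$ removed, and put $L=\dist(i,E)$. In \eqref{eq:spec}, for either measure, the brackets with $|t-i|\ge L/2$ contribute at most $c\eta2^{-L/2}$. The other brackets have $t>-N$, so they occur for both measures. By case (B), they differ by at most $c\eta2^{|t-i|-L}$. With $\kappa=2^{-1/4}$, we obtain
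\begin{equation}\label{eq:dob}
\TV\big(\mu_i(\cdot\mid\omega),\mu'_i(\cdot\mid\omega')\big)\le c\eta2^{-L/2}\le c\eta\sum_{j\in E}\kappa^{2|i-j|}.
\end{equation}

By compactness, some coupling of $\mu$ and $\mu'$ minimizes $\sum_{i>-N}2^{-i}p_i$, where $p_i=\PP(\omega_i\ne\omega_i')$. Resampling $(\omega_i,\omega'_i)$ from a maximal coupling of the two conditional laws gives another coupling, with the same $p_j$ for $j\neq i$. Setting $p_{-N}=1$, minimality and \eqref{eq:dob} yield
\[
p_i\le c\eta\sum_{j\ge-N}\kappa^{2|i-j|}p_j,\qquad i>-N.
\]
Take $\eta_0$ so small that $c\eta_0\sum_{j\in\Z}\kappa^{|j|}\le\frac12$. Then $x=\sup_j(p_j-\kappa^{j+N})_+$ satisfies $x\le x/2$, so $p_j\le\kappa^{j+N}$ for all $j$. By \eqref{eq:local}, this coupling satisfies
\begin{equation}\label{eq:forget}
\E\big[\|\theta_t-\theta'_t\|+|r_t-r'_t|\big]\le c\sum_{j\ge-N}2^{-|t-j|}p_j\le c\,\kappa^{t+N},\qquad -N\le t\le0 .
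\end{equation}

\emph{Step 4: the limit.} Replace $\rho$ by its average on each $N$-cell and by zero elsewhere. The error in $L^1$ tends to zero as $n-N\to\infty$, uniformly in $s$, $\gamma$ and $\rho\in\mathcal R$. Indeed, as an operator on $L^1(\R)$, the difference between restriction to $J$ and this averaging has norm at most two. It tends to zero on each continuous function of compact support, uniformly in the partition, and hence uniformly on compact sets.

Thus, for $n\ge2N$, the initial law is a mixture of uniform laws on $N$-cells, up to an error in total variation that vanishes as $N\to\infty$. If $\Psi$ depends only on times $t\le0$, then \eqref{eq:forget} shows that its expectations are uniformly Cauchy, with a limit that does not depend on $(\gamma,\rho)$. A shift of time gives the same for every $\Psi$. The limits define $M(s)$ and prove (i). Continuity, causality, commutation with shifts and \eqref{eq:cyl} pass to this uniform limit from the orbits with $\gamma=0$ and $\rho=\mathbf 1_{[0,1]}$.

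For (ii), apply the minimal coupling of Step 3 to a cell measure and to iid uniform digits $\omega^*$. By \eqref{eq:unif}, all $p_i$ are at most $c\eta$. Define $\phi^*_t$ from $\omega^*$ by \eqref{eq:digits}. For $-N\le t\le0$, we have $|r_t|\le\eta$ and
\[
\E\|\theta_t-\phi_t^*\|\le\eta+\sum_{i>t}d^{t+1-i}p_i\le c\eta .
\]
The digits $(\omega_i^*)_{i>t+1}$ determine all $\phi^*_j$ with $j>t$. Given these digits, $\phi_t^*$ is uniform on $d$ equally spaced points, one in each interval $[l/d,(l+1)/d)$. The intervals that contain the $\phi_t^*$ are therefore iid uniform. Choose $\xi_t$ uniformly in the interval that contains $\phi^*_t$, independently for each $t$. This proves the bound for cell measures and $-N\le t\le0$. Taking mixtures, and then a weak limit point of the couplings as $N\to\infty$, gives (ii).
\end{proof}

\subsection{A noise source made of neurons}

A \emph{shallow network} is a finite linear combination, with vector coefficients, of functions $x\mapsto\tanh(\alpha\cdot x+\beta)$. We use the following theorem of van Nuland \cite{vN}: \emph{every continuous function on $\R^n$ that vanishes at infinity is a uniform limit, on all of $\R^n$, of shallow networks.}

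\begin{lemma}\label{lem:C2}
Every smooth compactly supported function $G$ on $\R^n$ is a limit of shallow networks, uniformly on $\R^n$ together with all derivatives of order at most two.
\end{lemma}

\begin{proof}
Choose a smooth compactly supported mollifier $\chi$ such that $G*\chi$ is $C^2$-close to $G$. If a shallow network $g_0$ is uniformly close enough to $G$, then $g_0*\chi$ is $C^2$-close to $G*\chi$. All derivatives of $g_0$ are bounded, so the Riemann sums of $\int g_0(\cdot-y)\chi(y)\,dy$ converge in $C^2$. These sums are shallow networks.
\end{proof}

Identify $\R^2$ with $\C$ and write $\ee(\theta)=\exp(2\pi i\theta)$. We realize $\Cc$ as an attracting annulus in the plane. Some orbits never reach the annulus, and we must ensure that they carry no causal solution.

\begin{proposition}\label{prop:noise}
For every $\varepsilon>0$, there are a shallow network $g\colon\C\times\R\to\C$ with $|g|\le2$ and a stochastic filter $M$ with fading memory on $I^\Z$ such that the following hold.
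\begin{enumerate}[\upshape(i)]
\item For every diffuse input $U$ whose first coordinate $S$ takes values in $I$, the system $z_t=g(z_{t-1},s_t)$ has the stochastic echo state property for $U$, and $\Law(Z\mid U)=M(S)$.
\item $\Wb\big(M(s),\Law((\ee(\xi_t))_t)\big)<\varepsilon$ for all $s$, where the $\xi_t$ are iid uniform on $\T$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Identify $\Cc$ with $\Ac=\{\frac34\le|z|\le\frac54\}$ by $z=(1+r/4)\ee(\theta)$. Choose $d$ and $\eta\le\eta_0$ so that the bound in Proposition~\ref{prop:cyl}(ii) is less than $\varepsilon/(2\pi)$. Let $\varrho$ be smooth and non-decreasing, with $\varrho(x)=x$ for $x\le\frac23$ and $\varrho(x)=1$ for $x\ge1$. For $0<\sigma<2^{-d-1}$ and $\Lambda>1/\sigma$, put
\[
F(z,s)=\Lambda\big(\ee(s)z^d-\sigma\big),\qquad G=\varrho(|F|)\,F/|F| .
\]
The map $G$ is smooth, and it equals $F$ on $\Omega=\{(z,s)\in\C\times I:|F(z,s)|\le\frac35\}$.

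For $|z|\ge\frac12$, we have $|F|\ge1$ and hence $|G|=1$. On $\Ac\times I$, the map $G$ has the form \eqref{eq:cyl} with $b=0$ and $a=\frac1{2\pi}\arg(1-\sigma\ee(-s)z^{-d})$. Fix $\sigma$ so small that the derivatives of $a$ up to order two are at most $\eta/2$. Then take $\Lambda$ so large that the following hold.
\begin{enumerate}[(a)]
\item Each section $\{z:(z,s)\in\Omega\}$ is the union of $d$ pieces, on each of which $|F(z,s)-F(z',s)|\ge(2d+1)|z-z'|$.
\item If $(z,s),(z,s')\in\Omega$, then $|F(z,s)-F(z,s')|\ge2|s-s'|$.
\end{enumerate}
The pieces in (a) are the images of the disc $|y|\le\frac35$ under the $d$ branches of $(\ee(-s)(\sigma+y/\Lambda))^{1/d}$, whose derivatives are $O(1/\Lambda)$. For (b), note that $\Lambda|z|^d\ge\Lambda\sigma-1$ on $\Omega$ and that $|\ee(s)-\ee(s')|\ge4|s-s'|$ on $I$.

Multiply $G$ by a smooth cutoff with values in $[0,1]$ that equals one near $\{|z|\le2\}\times I$, and apply Lemma~\ref{lem:C2}. We get a shallow network $g$ with $|g|\le2$ everywhere that has the form \eqref{eq:cyl} on $\Ac\times I$, with bound $\eta$. We may also require that $g-G$ is bounded by $\frac1{10}$ and is $1$-Lipschitz on $\{|z|\le2\}\times I$.

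Let $M$ be given by Proposition~\ref{prop:cyl}. Then (ii) holds, and drawing $Z$ from $M(S)$ given $U$ produces a causal solution. It remains to prove uniqueness.

\emph{Every causal solution lies in $\Ac$.} Let $Z$ be a causal solution, and let $\Hc_j=\sigma(Z_{j-1},(U_i)_{i\ne j})$. By causality, the conditional density of $S_j$ given $\Hc_j$ is $\rho_j$.

We have $|Z_t|\le2$ for all $t$, and $g(\cdot,s)$ maps $\{\frac12\le|z|\le2\}$ into $\Ac$. So if $Z_{t+1}\notin\Ac$, then $|Z_i|<\frac12$ for all $i\le t$. Note also that $|Z_i|<\frac12$ implies $(Z_{i-1},S_i)\in\Omega$.

Put $j=t-n$. Given $\Hc_j$, the states $Z_j,\dots,Z_t$ are functions of $S_j$. Consider the values of $S_j$ for which all these states have modulus less than $\frac12$. Divide them into $d^n$ classes according to the pieces in (a) that contain $Z_j,\dots,Z_{t-1}$. By (a), (b) and the Lipschitz bound on $g-G$, two values $s,s'$ in one class lead to states at time $t$ at distance at least $(2d)^n|s-s'|$. Each class thus has diameter at most $(2d)^{-n}$, and their union has Lebesgue measure at most $2^{-n}$. Consequently,
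\[
\PP(Z_{t+1}\notin\Ac)\le\E\sup_{|B|\le2^{-n}}\int_B\rho_{t-n}.
\]
The right side tends to zero, because the $\rho_j$ are tight and compact subsets of $L^1$ are uniformly integrable.

\emph{Identification of the law.} Given $\Hc_{-n}$, the state $Z_{-n-1}$ is a known point of $\Ac$, with coordinates $(\theta,r)\in[0,1]\times[-1,1]$. The next state is the image of $S_{-n}$ under
\[
s\mapsto\big(d\theta+s+a(\theta,r,s),\ b(\theta,r,s)\big),\qquad s\in I .
\]
For small $\eta$, this parametrizes the graph of an arc. Pushing densities forward by its first component is an isometry $L^1(I)\to L^1(\R)$ that depends strongly continuously on $(\theta,r)$. The resulting random densities on the arc are therefore again tight. For $\Psi$ as in Proposition~\ref{prop:cyl}(i), we obtain
\[
\E[\Psi(Z)\mid\Hc_{-n}]\longrightarrow\int\Psi\,dM(S)\quad\text{in }L^1 .
\]
A bounded function $\chi(U)$ of finitely many inputs is $\Hc_{-n}$-measurable for all large $n$. Hence $\E[\chi(U)\Psi(Z)]=\E[\chi(U)\int\Psi\,dM(S)]$, which means that $\Law(Z\mid U)=M(S)$.
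\end{proof}

\subsection{Assembling the network}

For a bounded Borel map $H\colon(\Uc\times\T)^{L+1}\to\R^k$, let $K_H(u)$ be the law of the process $H((u_{t-j},\xi_{t-j})_{0\le j\le L})$, $t\in\Z$, where the $\xi_t$ are iid uniform on $\T$.

\begin{lemma}\label{lem:window}
For every stochastic filter $K$ with fading memory and every $\varepsilon>0$, there are $L$ and a continuous $H$ with $\sup_u\W(K(u),K_H(u))\le\varepsilon$. If $K$ is noise-driven, the same holds for $\Wb$.
\end{lemma}

\begin{proof}
It is enough to find a bounded Borel $H$ for which $u\mapsto H(u,\cdot)$ is continuous from $\Uc^{L+1}$ to $L^1(\T^{L+1})$. Convolution in $\xi$ with a continuous approximate identity then makes $H$ jointly continuous. By compactness, it changes $H(u,\cdot)$ uniformly little in $L^1$, and so changes $K_H$ uniformly little in $\Wb$. For noise-driven $K$, identify $\T$ with $[0,1)$ and freeze the arguments with $j>L$, for large $L$.

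For general $K$, scale the outputs into the unit ball. Choose $\ell$ with $\sum_{t<-\ell}w_t\le\varepsilon$. By causality and uniform continuity, there are $n>\ell$ and $\delta>0$ such that $\W(K(u),K(u'))\le\varepsilon$ whenever $|u_t-u'_t|\le\delta$ for $-n\le t\le0$.

Take a finite set $\Uc_0\subseteq\Uc$ and a continuous partition of unity subordinate to the $\delta$-balls about its points. Fix $u_*\in\Uc_0$. Since $K$ is causal, successive sampling from conditional laws gives Borel maps $\Gamma_j$ into the unit ball with the following property. For uniform $\xi$ and all $v_1,v_2,\ldots\in\Uc_0$, the sequence $(\Gamma_j(v_1,\dots,v_j,\xi))_{j\ge1}$ has the law of $(y_j)_{j\ge1}$ under $K(\dots,u_*,u_*,v_1,v_2,\dots)$.

Split each $\xi_t$ into three independent uniform variables $\xi_t^1,\xi^2_t,\xi^3_t$. Use $\xi^1_t$ to draw $V_t\in\Uc_0$ from the partition of unity at $u_t$, by the quantile method. Mark the time $t$ if $\xi^2_t<p$. If $\tau$ is the last marked time in $[t-L,t]$, put
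\[
Y_t=\Gamma_{t-\tau+1}(V_\tau,\dots,V_t,\xi^3_\tau),
\]
and put $Y_t=0$ if there is no such time. This defines a map $H$ with the required $L^1$-continuity.

Choose $p$ small and then $L$ large, so that the last marked time $\tau\le0$ lies in $[-L,-n]$ with probability at least $1-\varepsilon$. On this event, condition on the marks and on $V$. Then $(Y_{-\ell},\dots,Y_0)$ has its law under $K(u')$, where $u'_t=V_t$ for $t\ge\tau$ and $u'_t=u_*$ otherwise. Since $|V_t-u_t|\le\delta$, we get $\W(K(u),K_H(u))\le5\varepsilon$, which suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
After an affine change of the input, we may assume that its first coordinate $s$ lies in $I$. Take $L$ and $H$ from Lemma~\ref{lem:window}. View $\T$ as the unit circle and extend $H$ continuously to $(\Uc\times\{|z|\le2\})^{L+1}$. Apply Proposition~\ref{prop:noise}, with an accuracy so high that the couplings in its part (ii) satisfy
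\begin{equation}\label{eq:Hclose}
\E\big|H((u_{t-j},Z_{t-j-1})_{0\le j\le L})-H((u_{t-j},\ee(\xi_{t-j-1}))_{0\le j\le L})\big|\le\varepsilon
\end{equation}
for all $u$ and $t\le0$. This is possible because $H$ is bounded and uniformly continuous.

Write $g(z,s)=B\tanh(A_0z+C_0s+\zeta_0)$. The network has three groups of neurons. The first is
\[
x^1_t=\tanh(A_0Bx^1_{t-1}+C_0s_t+\zeta_0),
\]
so that $z_t=Bx^1_t$ satisfies $z_t=g(z_{t-1},s_t)$. The second is a delay line:
\[
x^{2,1}_t=\tanh(u_t,Bx^1_{t-1}),\qquad x^{2,j+1}_t=\tanh(x^{2,j}_{t-1})\quad(1\le j<L).
\]
Since $\tanh$ is injective, $(u_t,z_{t-1},x^2_{t-1})$ is a homeomorphic image of the window $(u_{t-j},z_{t-j-1})_{0\le j\le L}$. So $H$ is a continuous function of this vector on a compact set, and a shallow network approximates it within $\varepsilon$. The neurons of that shallow network form the third group, and its coefficients form the readout.

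The result is of the form \eqref{eq:esn}. Its output is $\widehat H((u_{t-j},z_{t-j-1})_{0\le j\le L})$, where $\widehat H$ is continuous and $|\widehat H-H|\le\varepsilon$. In a solution, $z_t$ is a function of $x_t$, and $x_t$ is a function of $(z_{<t},u_{\le t})$. Thus the causal solutions of the network correspond bijectively to those of $z_t=g(z_{t-1},s_t)$.

Let $\widehat K(u)$ be the law of the output when $z\sim M(s)$. This is a stochastic filter with fading memory, and Proposition~\ref{prop:noise}(i) gives (i). By \eqref{eq:Hclose}, $\Wb(\widehat K(u),K_H(u))\le2\varepsilon$ for all $u$. Starting with $\varepsilon/4$ in place of $\varepsilon$ gives (ii) and the last assertion.
\end{proof}

\section{Proof of the realization theorem}\label{sec:pfreal}

Necessity follows from a change of measure. For sufficiency, the state must store all the randomness that the output will ever need. If it stored that randomness as a sequence, it would never forget its initial value. We store it on a binary tree and let the input choose the branch. The last subsection turns the resulting Borel system into a continuous one.

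\subsection{Necessity}\label{sec:nec}

\begin{proof}[Proof of \textup{(i)$\Rightarrow$(ii)}]
Let $X$ be the causal solution. The output inherits its causality, so it suffices to show that $\Tc(U,X)=\Tc(U)$.

Let $B\in\Tc(U,X)$. By causality, $\PP(B\mid U)=\PP(B\mid U_{\le t})$ for every $t$, so this variable is $\Tc(U)$-measurable. Change the probability measure by the density $\vartheta=1+\mathbf 1_B-\PP(B\mid U)$. The state equation still holds, and the law of $U$ is unchanged because $\E[\vartheta\mid U]=1$. Since $\vartheta$ is a function of $(U,X)_{\le t}$ for every $t$, the conditional law of $U_{t+1}$ given $(U,X)_{\le t}$ is unchanged too. So we have another causal solution. Uniqueness gives $\vartheta=1$, that is, $\mathbf 1_B=\PP(B\mid U)$.
\end{proof}

\subsection{Storing noise on a tree}

Assume (ii). By unpredictability, there is a Borel map $\beta\colon\Uc\to\{0,1\}$ such that $\beta(U_1)$ is not a function of $U_{\le0}$.

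\begin{lemma}\label{lem:atomless}
The conditional law of $(\beta(U_t))_{t\ge1}$ given $U_{\le0}$ a.s.\ has no atoms.
\end{lemma}

\begin{proof}
Let $q_t=\max_{i\in\{0,1\}}\PP(\beta(U_{t+1})=i\mid U_{\le t})$. For some $\delta>0$, we have $\PP(q_0\le1-\delta)>0$. By ergodicity, a.s.\ $q_t\le1-\delta$ for infinitely many $t>0$. On an atom of the conditional law, L\'evy's zero--one law would give $q_t\to1$.
\end{proof}

Write $H_t=(U,Y)_{\le t}$ for the history. Choose a Borel map $\Phi$ such that, for uniform $\xi$, the variable $\Phi(\hh,u,\xi)$ has the conditional law of $Y_1$ given $H_0=\hh$ and $U_1=u$. A preliminary state is a pair $(\hh,\tau)$, where $\hh$ is a history and $\tau=(\tau_v)_v$ assigns a number in $[0,1]$ to every finite binary word $v$. Define
\[
f_0((\hh,\tau),u)=\Big(\hh\text{ extended by }(u,\Phi(\hh,u,\tau_\emptyset)),\ \ (\tau_{\beta(u)v})_v\Big).
\]
Let $P$ be the Markov kernel that draws $u$ from $\Law(U_1\mid U_{\le0})$, evaluated at the inputs recorded in $\hh$, and then applies $f_0$.

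Let $\pi$ be the law under which $\hh\sim H_0$ and the $\tau_v$ are iid uniform and independent of $\hh$. This law is $P$-invariant. Indeed, the extended history has the correct law by causality of $Y$, and the selected subtree is again iid and independent of that history. Let $X$ be the stationary chain with kernel $P$ and marginal $\pi$. The process that it records has the law of $(U,Y)$, and we denote it by the same letters. Then $X$ is a causal solution for $f_0$.

\begin{lemma}\label{lem:tail}
For every bounded Borel function $\varphi$,
\[
\E[\varphi(X_0)\mid X_{-n}]-\E[\varphi(X_0)\mid U_{\le-n}]\longrightarrow0\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Both terms are reverse martingales, the first by the Markov property. So it suffices to prove convergence in $L^2$. Assume $|\varphi|\le1$ and put $g_n=\E[\varphi(X_n)\mid U_{\le0}]$. By stationarity, the squared $L^2$ norm of the difference is $\|P^n\varphi(X_0)\|_2^2-\|g_n\|_2^2$.

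Let $X'$ be a second continuation of the chain from $X_0$, conditionally independent of the first. For $k\le n$,
\[
\|P^n\varphi(X_0)\|_2^2=\E\big[P^{n-k}\varphi(X_k)\,P^{n-k}\varphi(X_k')\big].
\]
The pair $(H_k,H'_k)$ is a function of $H_0$, of the two input continuations, and of the labels $\tau_v$ of $X_0$ with $|v|<k$. It is therefore independent of the labels with $|v|\ge k$.

Let $B_k$ be the event that the words $\beta(U_1)\cdots\beta(U_k)$ and $\beta(U'_1)\cdots\beta(U'_k)$ differ. On $B_k$, the trees of $X_k$ and $X'_k$ are disjoint subtrees rooted at depth $k$. On this event, the conditional expectation of the product above given $(H_k,H'_k)$ is thus $m_n(H_k)m_n(H'_k)$, where
\[
m_n(H_k)=\E[\varphi(X_n)\mid H_k].
\]
Since $\Tc(U,Y)=\Tc(U)$, stationarity and reverse martingale convergence give $\|m_n(H_k)-g_n\|_2\to0$ for fixed $k$. The same holds for $H'_k$. Hence
\[
\limsup_{n\to\infty}\big(\|P^n\varphi(X_0)\|_2^2-\|g_n\|_2^2\big)\le2\,\PP(B_k^c).
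\]
By Lemma~\ref{lem:atomless}, the right side tends to zero as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of \textup{(ii)$\Rightarrow$(i)}]
Let $\mathcal D$ be the set of indicators of a countable algebra that generates the Borel sets of preliminary states. For $\varphi\in\mathcal D$, let $Q_n\varphi(x)\in[0,1]$ be a Borel version of $\E[\varphi(X_n)\mid U_{\le0}]$, evaluated at the inputs recorded in $x$. Let $\Xc$ be the Borel set of sequences $(x_j)_{j\le0}$ of preliminary states such that
\begin{equation}\label{eq:good}
\lim_{n\to\infty}(P^{n+k}\varphi-Q_{n+k}\varphi)(x_{-n})=0\qquad\text{for all }k\in\Z,\ \varphi\in\mathcal D .
\end{equation}
This condition is preserved when a last entry is appended or deleted. Let $f((x_j)_j,u)$ append $f_0(x_0,u)$, and let $h$ return the last output recorded in $x_0$. By Lemma~\ref{lem:tail}, $(X_{\le t})_t$ takes values in $\Xc$. It is a causal solution with output $Y$.

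Any causal solution in $\Xc$ has the form $(X'_{\le t})_t$, where $X'$ is a causal solution for $f_0$. The inputs recorded in $X'_t$ are $U_{\le t}$. By causality, $X'$ is therefore a Markov chain with kernel $P$. For $\varphi\in\mathcal D$ and every $n$,
\[
\E\varphi(X'_t)-\pi(\varphi)=\E\big[(P^n\varphi-Q_n\varphi)(X'_{t-n})\big].
\]
This tends to zero by \eqref{eq:good} and dominated convergence. Thus $X'_t\sim\pi$ for all $t$, which determines the law of $(X',U)$.
\end{proof}

\subsection{A continuous model on the interval}

Now let $U$ be iid on a finite alphabet $\Uc\supseteq\{0,1\}$, with positive probabilities $p_a$, and assume (ii). In the system just constructed, keep only those sequences that obey the recursion $f_0$ and whose recorded inputs contain each word $0^k1$ infinitely often. They form an invariant Borel set $S$ of full measure. From here on, $X$, $\pi$ and $P$ denote the causal solution in $S$, its marginal and its transition operator.

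For a word $v$ over $\Uc$, let $p_v$ be its probability, and let $xv$ be the state reached from $x$ by reading $v$. Let $V_n$ be a random word of $n$ iid inputs. Deleting the last entry of a state defines a $\pi$-preserving map $T\colon S\to S$ with $T(xa)=x$. We will use that
\begin{equation}\label{eq:mix}
\pi\{x:xv\in B\}\le\pi(B)/p_v,\qquad \|P^n\varphi-\pi(\varphi)\|_{L^1(\pi)}\to0
\end{equation}
for Borel sets $B$ and bounded Borel $\varphi$. The first fact follows from stationarity. The second holds because $\Tc(X)$ is trivial, by Section~\ref{sec:nec}. Our task is to find a compact topology in which this convergence is uniform.

A \term{labelling} is a Borel map $\alpha$ from $S$ to a finite set. Its \term{$\ell$-pattern} at $x$ is $\alpha^\ell(x)=(\alpha(xv))_{|v|\le\ell}$. A \term{$k$-marker} is a state whose recorded inputs end with $0^k1$. Let $C_k$ be the set of words that do not contain $0^k1$. The \term{$k$-tile} of a $k$-marker $x$ is $\{xv:v\in C_k\}$.

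Occurrences of $0^k1$ cannot overlap, so the $k$-tiles partition $S$. Each state is uniquely of the form $y=\rt(y)v(y)$, where the \term{root} $\rt(y)$ is a $k$-marker and $v(y)\in C_k$. Its \term{age} is $A(y)=|v(y)|$.

\begin{lemma}\label{lem:repair}
Let $\alpha$ be a labelling, $\ell\in\N$ and $\varepsilon>0$. For every sufficiently large $k$, there are a labelling $\alpha'$, a $k$-marker $x_*$, an integer $n$ and a probability law $\lambda$ such that the following hold.
\begin{enumerate}[\upshape(a)]
\item $\pi(\alpha'\ne\alpha)\le\varepsilon$.
\item For each $k$-marker $x$, the function $v\mapsto\alpha'(xv)$ on $C_k$ equals either $v\mapsto\alpha(xv)$ or $v\mapsto\alpha(x_*v)$.
\item $\TV\big(\Law((\alpha')^\ell(zV_n)),\lambda\big)\le\varepsilon$ for \emph{every} $z\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=\Law(\alpha^\ell(X_0))$ and $\delta>0$. All implied constants below are absolute. By \eqref{eq:mix}, there is an $m$ such that $\E\TV(\Law(\alpha^\ell(X_0)\mid X_{-m}),\lambda)\le\delta$. Let $k>\ell$ satisfy $(m+1)p_0^{k-\ell}\le\delta$.

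Call a state $y$ \emph{interior} if its recorded inputs do not end with $0^{k-\ell}$. Then all $yv$ with $|v|\le\ell$ lie in the tile of $y$. The interior states have measure at least $1-\delta$.

\emph{A model tile.} Outside an event of probability at most $\delta$, none of $X_{-m+1},\dots,X_0$ is a marker. The root and age of $X_0$ then equal $\rt(X_{-m})$ and $m+A(X_{-m})$, which are functions of $X_{-m}$. So, under $\pi$, the law of $(\rt,A,\alpha^\ell)$ is within $3\delta$ of $\Law(\rt,A)\otimes\lambda$.

The root and the word $v(X_0)$ are independent, because $\PP(\rt(X_0)\in B,\,v(X_0)=v)=\pi(B)p_v$ for sets $B$ of markers and $v\in C_k$. Hence there is a marker $x_*$ for which the law of $(A(X_0),\alpha^\ell(x_*v(X_0)))$ is within $3\delta$ of $\Law(A)\otimes\lambda$. Put $\alpha_*(y)=\alpha(x_*v(y))$. For interior $y$, we have $\alpha_*^\ell(y)=\alpha^\ell(x_*v(y))$. Thus
\begin{equation}\label{eq:age}
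\TV\big(\Law_\pi(A,\gamma^\ell),\ \Law_\pi(A)\otimes\lambda\big)\le4\delta\qquad\text{for }\gamma\in\{\alpha,\alpha_*\}.
\end{equation}

\emph{Which tiles to replace.} Choose $R$ with $\pi(A>R)\le\delta$, and let $n>R+k$. Let $\nu_\gamma^z$ be the law of $(A,\gamma^\ell)(zV_n)$, restricted to $\{A\le R\}$. Let $\nu_\gamma$ be the corresponding measure under $\pi$. The last $R+k+1$ inputs determine whether $A\le R$, and in that case they determine $(A,\alpha_*^\ell)$. Therefore $\nu^z_{\alpha_*}=\nu_{\alpha_*}$ for every $z$.

Call $z$ \emph{bad} if $\|\nu_\alpha^z-\nu_\alpha\|_1>\delta$. Call $x$ \emph{suspect} if $xv$ is bad for some $|v|\le R$. By \eqref{eq:mix}, we can fix $n$ so large that the suspect states have measure at most $\delta/(R+1)$. Define
\[
\alpha'(y)=\begin{cases}\alpha_*(y)&\text{if }T^n\rt(y)\text{ is suspect},\\ \alpha(y)&\text{otherwise.}\end{cases}
\]
Then (b) holds. If $A(y)\le R$ and $\alpha'(y)\ne\alpha(y)$, one of $T^ny,\dots,T^{n+R}y$ is suspect. So $\pi(\alpha'\ne\alpha)\le2\delta$.

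\emph{Uniformity.} Fix $z\in S$ and let $y=zV_n$. If $A(y)=a\le R$, then $T^n\rt(y)=T^az$. On the tile of $y$, the labelling $\alpha'$ thus equals some $\gamma_a\in\{\alpha,\alpha_*\}$ that depends only on $z$ and $a$. If $z$ is bad, each $T^az$ with $a\le R$ is suspect, so that all $\gamma_a$ equal $\alpha_*$.

With probability at least $1-2\delta$, the state $y$ is interior and has age at most $R$. The law of $(\alpha')^\ell(y)$ is therefore within $O(\delta)$ of $\sum_{a\le R}\nu^z_{\gamma_a}(a,\cdot)$. Whether or not $z$ is bad, this is within $\delta$ of $\sum_{a\le R}\nu_{\gamma_a}(a,\cdot)$. By \eqref{eq:age}, the last measure is within $O(\delta)$ of $\lambda$. A small $\delta$ gives (a) and (c).
\end{proof}

\begin{lemma}\label{lem:generator}
There are a Borel set $S_0\subseteq S$ of full measure, invariant under all maps $x\mapsto xa$, and a Borel map $\alpha\colon S_0\to\{0,1\}^\N$ that generates the Borel $\sigma$-algebra up to $\pi$-null sets and has the following property. For every $j$, with $\alpha|_j$ denoting the first $j$ bits,
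\[
\sup_{z,z'\in S_0}\TV\big(\Law((\alpha|_j)^j(zV_n)),\ \Law((\alpha|_j)^j(z'V_n))\big)\longrightarrow0\qquad(n\to\infty).
\]
\end{lemma}

\begin{proof}
Let $(B_j)$ list each member of a countable generating algebra infinitely often. Start from the empty labelling $\alpha_0$. Obtain $\alpha_j\colon S\to\{0,1\}^j$ by applying Lemma~\ref{lem:repair} to $(\alpha_{j-1},\mathbf 1_{B_j})$ with $\ell=j$ and $\varepsilon=2^{-j}$. Denote the associated objects by $k_j$, $n_j$ and $\lambda_j$. We choose the $k_j$ increasing, with
\begin{equation}\label{eq:kj}
(n_j+1)\,p_0^{\,k_{j+1}-j}\le2^{-j}.
\end{equation}
By (a) and the Borel--Cantelli lemma, each bit is eventually constant almost everywhere. Let $\alpha$ be the limit, and let $S_0$ be the set of $x$ such that it exists at every $xv$. This set has full measure by \eqref{eq:mix}. The $j$-th bit of $\alpha$ differs from $\mathbf 1_{B_j}$ on a set of measure at most $2^{1-j}$, so $\alpha$ generates.

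Fix $j$ and put $k=k_{j+1}$. We claim that, for every $i\ge j$ and every $k$-marker $x$, there is a $k$-marker $\tilde x$ with
\begin{equation}\label{eq:copy}
\alpha_i|_j(xv)=\alpha_j(\tilde xv)\qquad\text{for all }v\in C_k .
\end{equation}
This is clear for $i=j$. For the step from $i$ to $i+1$, note that every $k_{i+1}$-marker is a $k$-marker. So the $k$-tile of $x$ lies in a single $k_{i+1}$-tile, with root $x_0$ say, and we can write $x=x_0v_0$. By (b), the function $v\mapsto\alpha_{i+1}|_j(xv)$ on $C_k$ equals either $v\mapsto\alpha_i|_j(xv)$ or $v\mapsto\alpha_i|_j(x_*v_0v)$. The word $v_0$ is empty or ends with $0^k1$, so $x_*v_0$ is a $k$-marker. The claim follows by induction.

Let $z\in S_0$ and $n=k+n_j$. Split $V_n=V'V''$ with $|V'|=k$, and write $zV'=xv_1$, where $x$ is a $k$-marker and $v_1\in C_k$. By \eqref{eq:kj}, with probability at least $1-2^{-j}$, no prefix of $V_n$ of length at least $k$ ends with $0^{k-j}$. In that case, all states $zV_nv$ with $|v|\le j$ lie in the $k$-tile of $x$. Then \eqref{eq:copy} gives
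\[
(\alpha_i|_j)^j(zV_n)=\alpha_j^j(\tilde xv_1V'').
\]
By (c), the conditional law of the right side given $V'$ is within $2^{-j}$ of $\lambda_j$. The left side involves only finitely many states of $S_0$, so we may let $i\to\infty$. Thus the law of $(\alpha|_j)^j(zV_n)$ is within $2^{1-j}$ of $\lambda_j$ for every $z\in S_0$. Averaging over initial letters extends this to all larger $n$. Since $(\alpha|_j)^j$ determines the patterns with smaller index, the lemma follows.
\end{proof}

\begin{proof}[Proof of \textup{(ii)$\Rightarrow$(iii)}]
Let $\Omega$ be the Cantor space of all families $\omega=(\omega_v)_v$ in $\{0,1\}^\N$, indexed by words over $\Uc$. Each letter $a$ acts continuously on $\Omega$ by $f_a(\omega)_v=\omega_{av}$. The map $\iota(x)=(\alpha(xv))_v$ satisfies $\iota(xa)=f_a(\iota(x))$. So the closure $\Omega_0$ of $\iota(S_0)$ is invariant under each $f_a$, and $(\iota(X_t))_t$ is a causal solution in $\Omega_0$. Since $\alpha$ generates, $Y_t=h(\iota(X_t))$ a.s.\ for some Borel map $h$.

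Write $P$ also for the transition operator of this system. By Lemma~\ref{lem:generator}, the oscillation of $P^n\varphi$ on $\Omega_0$ tends to zero for every locally constant $\varphi$. By uniform approximation, it does so for every continuous $\varphi$.

Embed $\Omega_0$ in $[0,1]$ and extend the maps $f_a$ as follows. On a bounded gap $(l,r)$ of $\Omega_0$, let $f_0$ equal $f_0(l)$ on the left half and interpolate linearly to $f_0(r)$ on the right half. For $a\ne0$, let $f_a$ interpolate linearly from $f_a(l)$ on the left half and equal $f_a(r)$ on the right half. Outside the convex hull of $\Omega_0$, extend by constants. The extensions are continuous, since their values on a gap lie between their values at its ends. Extend $h$ by a constant.

From any point of $[0,1]$, at least one letter leads into $\Omega_0$. So the probability of being outside $\Omega_0$ after $n$ steps is at most $(1-\min_ap_a)^n$. It follows that $P^n\varphi\to\int\varphi\,d(\iota_*\pi)$ uniformly on $[0,1]$ for every continuous $\varphi$.

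Finally, any causal solution $X'$ is a Markov chain with operator $P$. The identity $\E\varphi(X'_t)=\E P^n\varphi(X'_{t-n})$ shows that $X'_t\sim\iota_*\pi$ for all $t$. As $X'_t$ is independent of the later inputs, this determines the law of $(X',U)$. This proves (iii). The implication (iii)$\Rightarrow$(i) is immediate.
\end{proof}

\section{Conclusion}\label{sec:concl}

Purely probabilistic dependence is a universal modelling mechanism for deterministic state-space systems. Echo state networks approximate all conditional laws with fading memory while keeping a unique causal solution. For ergodic unpredictable inputs, general state-space systems realize exactly those stationary causal dependences that add nothing to the past tail.

The results have limits. The networks are constructed and not drawn at random, and we give no bounds on their size. Theorem~\ref{thm:univ} uses conditional densities, and we do not know whether tanh networks are conditionally universal for coin-flip inputs. In Theorem~\ref{thm:real}, the readout is only Borel, and continuity of the state map is obtained only for iid inputs on a finite alphabet. Which dependences can be realized exactly by smooth finite-dimensional systems is left open.

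\appendix

\section{Proofs of remarks}

The following lemma was used in Remarks~\ref{rem:inlaw}, \ref{rem:barrier} and~\ref{rem:pred}. Its first part uses conditionally independent copies, as in the Yamada--Watanabe argument \cite{YW}.

\begin{lemma}\label{lem:functional}
A causal solution $X$ for the input $U$ is functional in each of the following cases.
\begin{enumerate}[\upshape(a)]
\item All causal processes $X'$ with $(X'_t,U_t)_t\overset{d}{=}(f(X'_{t-1},U_t),U_t)_t$ have the same joint law with $U$.
\item The stochastic echo state property holds, $\Xc\subseteq\R^n$ is compact and convex, and $f(\cdot,u)$ is affine for every $u$.
\item The stochastic echo state property holds, and $U$ is a.s.\ a function of $U_{\le t}$ for every $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $X^{(k)}$, $k\in\Z$, be conditionally iid copies of $X$ given $U$, and put $X'_t=X_t^{(t)}$. This process is causal, and $f(X'_{t-1},U_t)=X_t^{(t-1)}$. So $X'$ satisfies the equality in law. Hence $(X',U)$ has the law of $(X,U)$ and obeys the state equation almost surely. This says that the conditionally independent copies $X_t^{(t)}$ and $X_t^{(t-1)}$ coincide. Their conditional law is therefore a point mass, and by causality it depends only on $U_{\le t}$.

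(b) The process $\E[X_t\mid U]=\E[X_t\mid U_{\le t}]$ is a functional causal solution. By uniqueness, it has the same joint law with $U$ as $X$.

(c) Every solution is causal in this case. For an event $B\in\sigma(X)$, changing the measure by the density $1+\mathbf 1_B-\PP(B\mid U)$ gives a solution with the same input law. Uniqueness yields $\mathbf 1_B=\PP(B\mid U)$, so $X$ is a function of $U$, and hence of $U_{\le t}$ for every $t$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BY} A. Blumenthal and L.-S. Young. Equivalence of physical and SRB measures in random dynamical systems. \emph{Nonlinearity} 32 (2019).

\bibitem{BC} S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Trans. Circuits Syst.} 32 (1985).

\bibitem{CH} R. Chaudhuri and V. Handebagh. Harnessing and modulating chaos to sample from neural generative models. arXiv:2409.18329.

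\bibitem{Dob} R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. \emph{Theory Probab. Appl.} 15 (1970).

\bibitem{GoO1} L. Gonon and J.-P. Ortega. Reservoir computing universality with stochastic inputs. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 31 (2020).

\bibitem{GoO2} L. Gonon and J.-P. Ortega. Fading memory echo state networks are universal. \emph{Neural Networks} 138 (2021).

\bibitem{GrO} L. Grigoryeva and J.-P. Ortega. Echo state networks are universal. \emph{Neural Networks} 108 (2018).

\bibitem{Jew} R. I. Jewett. The prevalence of uniquely ergodic systems. \emph{J. Math. Mech.} 19 (1970).

\bibitem{Kal} S. A. Kalikow. $T,T^{-1}$ transformation is not loosely Bernoulli. \emph{Ann. of Math.} 115 (1982).

\bibitem{Kri} W. Krieger. On unique ergodicity. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~II (1972).

\bibitem{LY} F. Ledrappier and L.-S. Young. Entropy formula for random transformations. \emph{Probab. Theory Related Fields} 80 (1988).

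\bibitem{MO} G. Manjunath and J.-P. Ortega. Transport in reservoir computing. \emph{Physica D} 449 (2023).

\bibitem{NS} D. L. Neuhoff and P. C. Shields. Channels with almost finite memory. \emph{IEEE Trans. Inform. Theory} 25 (1979).

\bibitem{vN} T. D. H. van Nuland. Noncompact uniform universal approximation. \emph{Neural Networks} 173 (2024), 106181.

\bibitem{OR1} J.-P. Ortega and F. Rossmannek. State-space systems as dynamic generative models. arXiv:2404.08717.

\bibitem{OR2} J.-P. Ortega and F. Rossmannek. Stochastic dynamics learning with state-space systems. arXiv:2508.07876.

\bibitem{Ros} M. Rosenblatt. A comment on a conjecture of N. Wiener. \emph{Statist. Probab. Lett.} 79 (2009), 347--348.

\bibitem{Sin} Ya. G. Sinai. Gibbs measures in ergodic theory. \emph{Russian Math. Surveys} 27 (1972).

\bibitem{TT} Y. Terada and T. Toyoizumi. Chaotic neural dynamics facilitate probabilistic computations through sampling. \emph{Proc. Natl. Acad. Sci. USA} 121 (2024).

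\bibitem{Wie} N. Wiener. \emph{Nonlinear Problems in Random Theory}. MIT Press and Wiley, 1958.

\bibitem{YW} T. Yamada and S. Watanabe. On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.} 11 (1971).

\bibitem{Yor} M. Yor. Tsirel'son's equation in discrete time. \emph{Probab. Theory Related Fields} 91 (1992).

\end{thebibliography}

\end{document}
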